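# The Steiner point as the large-penalty limit of a distributed neurodynamic approach with noisy measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies measurement noise in a projection neurodynamic approach to nonsmooth distributed optimization that penalizes inequality constraints with weight $\sigma$ and disagreement with weight $\sigma^2$. Without noise, the approach is known to find an optimal solution for all large $\sigma$. We add isotropic Gaussian errors to the relative states, in dimension at least two, and determine what the averaged dynamics computes instead. For every compact convex constraint set and every connected graph, if $\sigma$ is large and the initial disagreement is small compared with the noise level, all agents end within $O(\sigma^{-1}\log\sigma)$ of the Steiner point of the set, whatever the costs and inequality constraints are. The bound does not depend on the noise level, which may be arbitrarily small. Then, the condition on the initial state is removed for balls and, with a bound that depends on the noise level, for boxes, regular simplices and other mirror symmetric sets. It cannot be removed in general: in high dimension, some bodies arbitrarily close to a ball admit other equilibria. Finally, the convergence estimates are carried over to the sampled iteration with diminishing steps and a constant noise level.

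**Keywords** Distributed convex optimization · Exact penalty · Projection operator · Measurement noise · Steiner point

## Introduction

In distributed optimization, agents minimize a sum of private costs by exchanging information with their neighbors. Projection neurodynamic approaches handle a set constraint by letting the state relax toward a projected gradient step [16], and they have been extended to nonsmooth costs [4]. Exact penalties enforce consensus without multipliers [9, 18]. The two ideas were combined by Wen and Qin [15] and by Luan, Wen and Qin [10]. In the continuous-time approach of [10], the entire penalized subgradient is placed inside the projection, and convergence to an optimal solution is established for every sufficiently large penalty parameter $\sigma$.

However, this analysis requires exact relative states. Agents that agree use subgradients of $\|x_i-x_j\|$ that are in general shorter than one, and these vectors balance the local costs against each other. Any measurement error turns them into unit vectors, which are multiplied by $\sigma^2$ and then projected. It is therefore natural to ask which point the network computes when its measurements are almost, but not exactly, correct.

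Earlier work does not answer this question. Zhang, You and Başar [18] proved that an exact penalty method is robust to Gaussian errors in the relative states, but their update is linear in the measured signs. When a discontinuous term enters nonlinearly, equivalent control and convexification can give different sliding motions [6, 14]. Measurement errors lead to the convexified dynamics [7], and dither replaces a nonlinearity by its average [17]. Related failures are known for the conditional gradient method on nonsmooth costs [12] and for stochastic sign descent [8]. These results suggest that a bias may occur, but they do not identify it. As far as we know, the limit found here is new. The contributions are as follows, all for dimension $n\ge2$ and isotropic Gaussian noise.

1. For any compact convex set, any connected graph and large $\sigma$, agents that start close together relative to the noise level are driven to within $O(\sigma^{-1}\log\sigma)$ of the Steiner point of the set (Theorem 1). The estimate is uniform in the noise level, which may even tend to zero.

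2. The same limit is reached from every initial state for mirror symmetric sets at a fixed noise level (Theorem 2), and for balls uniformly in the noise level (Theorem 3).

3. Without symmetry, the condition on the initial state cannot be dropped. In high dimension, we construct nearly round sets with equilibria that stay away from the Steiner point as the noise vanishes and $\sigma$ grows (Theorem 4).

4. For a constant noise level and diminishing steps, the sampled random iteration has the same limit. This holds almost surely for the symmetric sets, and with a probability controlled by the step sizes in the setting of Theorem 1 (Theorem 5).

The rest of the paper has the following structure. "Preliminaries" collects notation and two estimates. "Problem description and averaged form" introduces the noisy network. "Main results" contains the five theorems. "Examples and applications" illustrates them and explains how the effect can be avoided, and the last section lists open questions.

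## Preliminaries

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $u(z)=z/\|z\|$. The vector $\theta$ is uniform on the unit sphere of $\mathbb R^n$, and $w$ is standard Gaussian in $\mathbb R^n$. Constants $C_n$ depend only on $n$. We use the elementary inequalities

$$\|u(z)-u(z')\|\le 2\|z-z'\|/\|z\|,\tag{1}$$

$$\mathbb P(\|\theta-v\|\le\tau)\le C_n\min\{\tau,\tau^{n-1}\},\qquad \mathbb P(|\langle\theta,\nu\rangle|\le\tau)\le C_n\tau,\tag{2}$$

where $v\in\mathbb R^n$, $\|\nu\|=1$ and $\tau>0$.

The communication graph is $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,N\}$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. The disagreement of $x=\operatorname{col}(x_1,\dots,x_N)$ is
$$r(x)=\Big(\sum_{\{i,j\}\in\mathcal E}\|x_i-x_j\|^2\Big)^{1/2}.$$

Let $\Omega\subset\mathbb R^n$ be compact and convex, with support function $s(z)=\max_{y\in\Omega}\langle y,z\rangle$. The subdifferential $\partial s(z)$ is the set of maximizers. It depends only on the direction of $z$, and for almost every direction it is a single point $\nabla s(z)$.

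**Definition 1** [13] The Steiner point of $\Omega$ is $\operatorname{St}(\Omega)=\mathbb E\,\nabla s(\theta)$.

It belongs to $\Omega$ and commutes with isometries. For a polygon, it is the mean of the vertices weighted by their exterior angles.

**Proposition 1** The projection $P_\Omega$ is monotone and commutes with every isometry that preserves $\Omega$. If $y=P_\Omega(z)$, then $y\in\partial s(z-y)$.

These facts are standard. The next lemma is an $L^1$ variant of an estimate of Carlier, Delalande and Mérigot [5, Corollary 2.2]. At points of differentiability of $s$, put
$$\operatorname{osc}(z,\tau)=\sup\{\|y-\nabla s(z)\|:\ y\in\partial s(z'),\ \|z'-z\|\le\tau\}.$$

**Lemma 1** If $\|y\|\le R$ on $\Omega$, then $\mathbb E\operatorname{osc}(\theta,\tau)\le C_nR\tau$ for all $\tau>0$.

**Proof** The function $\tilde s(v)=s(z+v)-s(z)-\langle\nabla s(z),v\rangle$ is convex and nonnegative. Hence $\tau\operatorname{osc}(z,\tau)\le\max_{\|v\|\le2\tau}\tilde s(v)$. The ball of radius $2\tau$ lies in the convex hull of the points $\pm te_k$, where $t=2\sqrt n\,\tau$ and $e_k$ are the coordinate vectors. Therefore
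$$\tau\operatorname{osc}(z,\tau)\le\sum_{k=1}^n\big[s(z+te_k)+s(z-te_k)-2s(z)\big].$$
The second derivative of $z\mapsto\mathbb E s(z+w)$ along $e_k$ is $\mathbb E[\langle\nabla s(z+w),e_k\rangle\langle w,e_k\rangle]\le R$. Thus $\mathbb E\operatorname{osc}(w,\tau)\le4n^2R\tau$.

By homogeneity, $\operatorname{osc}(u(w),\tau)\le\operatorname{osc}(w,\sqrt{2n}\,\tau)$ on the event $\|w\|^2\le2n$. This event has probability at least $1/2$ and is independent of $u(w)$, which proves the lemma. $\square$

**Lemma 2** For $b\in\mathbb R^n$, the density $q_b$ of $u(b+w)$ with respect to the law of $\theta$ satisfies $q_b\le C_n(1+\|b\|)^{n-1}$. If $b\ne0$, then also $q_b(\nu)\le C_n\|\nu-u(b)\|^{1-n}$.

**Proof** We have $q_b(\nu)=C_n\int_0^\infty t^{n-1}e^{-\|t\nu-b\|^2/2}\,dt$ and $\|t\nu-b\|\ge|t-\|b\||$. This gives the first bound. By (1), $t\le2\|t\nu-b\|/\|\nu-u(b)\|$. So the integrand is at most $C_n\|\nu-u(b)\|^{1-n}e^{-(t-\|b\|)^2/4}$, which gives the second. $\square$

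## Problem description and averaged form

Consider the problem
$$\min\ \sum_{i=1}^Nf_i(y)\quad\text{s.t.}\quad g_i(y)\le0\ \ (i\in\mathcal V),\quad y\in\Omega,\tag{3}$$
where $f_i$ and the components $g_{il}$ of $g_i$ are convex on $\mathbb R^n$. Let $D_i=\sum_l\max\{0,g_{il}\}$ and
$$h(x)=\sum_i\big(f_i(x_i)+\sigma D_i(x_i)\big)+\sigma^2\sum_{\{i,j\}\in\mathcal E}\|x_i-x_j\|.$$
The approach in [10, Eq. (14)] is
$$\dot x\in-x+P_{\Omega^N}\big(x-\partial h(x)\big).\tag{4}$$
According to [10, Theorem 4], if the graph is connected, Slater's condition holds, the inequality constraints define a bounded set and $\sigma$ exceeds an explicit threshold, then the agents in (4) converge to a common optimal solution of (3). Our proofs do not use that result. The following assumptions hold from now on.

**Assumption 1** The graph is undirected and connected, and $N\ge2$. The set $\Omega$ is compact, convex and not a single point. All subgradients of $f_i$ and $D_i$ on $\Omega$ have norm at most $L$.

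**Assumption 2** Agent $i$ observes $x_i-x_j+\varepsilon w_{ij}$ in place of $x_i-x_j$, where $\varepsilon>0$ and the vectors $w_{ij}$, $j\in\mathcal N_i$, are independent standard Gaussians. Errors of different agents may be dependent; for instance, $w_{ji}=-w_{ij}$ is allowed.

Put $\delta_{ij}=(x_i-x_j)/\varepsilon$. The measured subgradient of the consensus term at agent $i$ is $\sigma^2S_i$, where
$$S_i=\sum_{j\in\mathcal N_i}u(\delta_{ij}+w_{ij}).$$
Define
$$Y_i(x,a)=\mathbb E\,P_\Omega(a-\sigma^2S_i),\qquad \bar Y_i(x)=\mathbb E\,\nabla s(-S_i).$$
When the noise is refreshed quickly, (4) is replaced by its average
$$\dot x_i\in-x_i+\operatorname{conv}\{Y_i(x,x_i-\gamma):\gamma\in\partial f_i(x_i)+\sigma\partial D_i(x_i)\}.\tag{5}$$
The noise level may be a continuous positive function of time. The right-hand side of (5) is upper semicontinuous with compact convex values, and $Y_i\in\Omega$. So solutions starting in $\Omega^N$ exist for all time [1] and remain in $\Omega^N$. The underlying random iteration is treated in Theorem 5.

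The dynamics commutes with translations, so in all proofs we assume $\operatorname{St}(\Omega)=0$. Let
$$R=\max_{y\in\Omega}\|y-\operatorname{St}(\Omega)\|,\qquad \rho=\frac{2R+(1+\sigma)L}{\sigma^2},\qquad \kappa=\rho\Big(1+\log\frac1\rho\Big).$$
We always take $\sigma$ so large that $\rho\le1$. For fixed data, $\kappa=O(\sigma^{-1}\log\sigma)$. The constants $C,c,c_0,c_1$ depend only on $\Omega$ and $\mathcal G$. In particular, they do not depend on $\varepsilon$, $\sigma$, $f_i$ or $g_i$.

The vector $x_i-\gamma$ in (5) lies in $\mathcal A=\{a:\|a\|\le R+(1+\sigma)L\}$, and this is the only property of the costs that we need.

**Definition 2** Let $\eta\ge0$. An $\eta$-solution is a locally absolutely continuous curve $x:[0,\infty)\to\Omega^N$ such that, for almost every $t$ and every $i$,
$$\|\dot x_i+x_i-y_i\|\le\eta\quad\text{for some }y_i\in\operatorname{conv}\{Y_i(x,a):a\in\mathcal A\}.$$

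Every solution of (5) in $\Omega^N$ is a $0$-solution. The next two lemmas describe the averaged field.

**Lemma 3** For all $x$, all $a\in\mathcal A$ and all $i$,
$$\|Y_i(x,a)-\bar Y_i(x)\|\le C\kappa\prod_{j\in\mathcal N_i}(1+\|\delta_{ij}\|)^{n-1}.$$

**Proof** Let $y=P_\Omega(a-\sigma^2S_i)$. By Proposition 1, $y\in\partial s\big(-S_i+(a-y)/\sigma^2\big)$, and $\|a-y\|\le\sigma^2\rho$. Hence
$$\|y-\nabla s(-S_i)\|\le\operatorname{osc}\big(-u(S_i),\rho/\|S_i\|\big).\tag{6}$$
Suppose first that all $\delta_{ij}$ vanish. Conditioning on all summands but one and using (2) gives $\mathbb P(\|S_i\|\le\tau)\le C_n\tau$. Moreover, $S_i$ is rotation invariant, so $u(S_i)$ is uniform and independent of $\|S_i\|$. By Lemma 1 and $\operatorname{osc}\le2R$, the right-hand side of (6) has mean at most $C_nR\,\mathbb E\min\{1,\rho/\|S_i\|\}$. This is at most $C\kappa$, because for $K\ge1$
$$\mathbb E\min\Big\{1,\frac{\rho}{\|S_i\|}\Big\}=\int_0^1\mathbb P\Big(\|S_i\|\le\frac\rho v\Big)dv,\qquad\int_0^1\min\Big\{1,\frac{K\rho}v\Big\}dv\le K\kappa.\tag{7}$$
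For general $\delta_{ij}$, Lemma 2 bounds the joint density of the summands of $S_i$ by a constant times the stated product. $\square$

**Lemma 4** Let $M=\mathbb E[\nabla s(w)w^T]$ and $V=\operatorname{span}\Omega$. There is $\mu>0$ such that $\langle v,Mv\rangle\ge\mu\|v\|^2$ on $V$. Moreover, there are numbers $b_i>0$, depending only on $n$ and $d_i$, such that
$$\Big\|\bar Y_i(x)+b_iM\sum_{j\in\mathcal N_i}\delta_{ij}\Big\|\le R\sum_{j\in\mathcal N_i}\|\delta_{ij}\|^2\qquad\text{whenever }\sum_{j\in\mathcal N_i}\|\delta_{ij}\|^2\le1.$$

**Proof** Let $v\in V$ be a unit vector. On each line parallel to $v$, the function $s$ is convex with asymptotic slopes $-s(-v)<s(v)$. Its derivative along the line is nondecreasing and nonconstant, so it has positive covariance with the Gaussian coordinate $\langle w,v\rangle$. Thus $\langle v,Mv\rangle>0$, and compactness gives $\mu$.

Write $S=\sum_ju(w_{ij})$, $X=\sum_j\langle\delta_{ij},w_{ij}\rangle$ and $\Delta=\sum_j\|\delta_{ij}\|^2$. Shifting the Gaussian measure gives
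$$\bar Y_i(x)=\mathbb E\big[\nabla s(-S)\,e^{X-\Delta/2}\big].\tag{8}$$
For $\Delta\le1$, we have $\mathbb E(e^{X-\Delta/2}-1-X)^2=e^\Delta-1-\Delta\le\Delta^2$. The constant term in (8) is $\mathbb E\nabla s(-S)=\operatorname{St}(\Omega)=0$.

For the linear term, we use that the summands of $S$ are exchangeable and that the length and direction of a rotation invariant vector are independent:
$$\mathbb E[\nabla s(-S)w_{ij}^T]=\frac{\mathbb E\|w\|}{d_i}\,\mathbb E[\nabla s(-S)S^T]=-\frac{\mathbb E\|S\|}{d_i}M.$$
The claim follows with $b_i=\mathbb E\|S\|/d_i$. $\square$

**Remark 1** Writing the mean of a randomly perturbed linear maximizer as the gradient of a smoothed support function is a standard device; see [3]. Here the perturbation is produced by the consensus penalty itself, and its size is of order $\sigma^2$ however small $\varepsilon$ is. The case $n=1$ is excluded because a sum of an even number of signs can vanish with positive probability.

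## Main results

In this section, we first treat arbitrary constraint sets, then study arbitrary initial states, and finally pass to discrete time.

### Continuous-time approach on general constraint sets

**Theorem 1** Under Assumptions 1 and 2, there are $c_0,c_1,C>0$ with the following property. Let $\varepsilon(\cdot)$ be positive and locally Lipschitz, and suppose that
$$\dot\varepsilon\ge-c_1\ \text{ a.e.},\qquad\kappa+\eta\le c_1,\qquad r(x(0))\le c_0\varepsilon(0).$$
Then every $\eta$-solution satisfies, for all $t\ge0$, $r(x(t))\le c_0\varepsilon(t)$ and
$$\max_i\|x_i(t)-\operatorname{St}(\Omega)\|\le C(e^{-t}+\kappa+\eta).$$

**Proof** Put $v_i=\sum_{j\in\mathcal N_i}(x_i-x_j)\in V$ and $\ell=r/\varepsilon$. While $\ell\le1$, Lemmas 3 and 4 give
$$\dot x_i=-x_i-\frac{b_i}{\varepsilon}Mv_i+\xi_i,\qquad\|\xi_i\|\le C(\kappa+\eta+\ell^2).\tag{9}$$
Let $\lambda_2$ and $\lambda_N$ be the smallest positive and the largest eigenvalue of the graph Laplacian. Then
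$$r^2=\sum_i\langle v_i,x_i\rangle,\qquad r\dot r=\sum_i\langle v_i,\dot x_i\rangle,\qquad\lambda_2r^2\le\sum_i\|v_i\|^2\le\lambda_Nr^2.$$
With $k=\mu\lambda_2\min_ib_i$ and a constant $K>0$, it follows that
$$\dot r\le-r-k\ell+K(\kappa+\eta+\ell^2)\quad\text{a.e.}$$
This also holds on the set where $r=0$, since $\dot r=0$ almost everywhere there.

Choose $c_0=\min\{1/2,k/(4K)\}$ and $c_1=\min\{k/4,kc_0/(8K)\}$. For $\ell\le2c_0$,
$$\dot r\le-r-\tfrac k2\ell+K(\kappa+\eta).\tag{10}$$
If $c_0\le\ell\le2c_0$, then
$$\varepsilon\dot\ell=\dot r-\ell\dot\varepsilon\le-\tfrac k4\ell+Kc_1\le-\tfrac{kc_0}8<0.$$
Hence $\ell\le c_0$ for all time, which is the first assertion.

Next, let $\bar x=\sum_ib_i^{-1}x_i/\sum_ib_i^{-1}$. Since $\sum_iv_i=0$, the terms of order $1/\varepsilon$ in (9) cancel in this weighted mean. Using $\ell^2\le\ell$, we obtain
$$\tfrac d{dt}\|\bar x\|\le-\|\bar x\|+K'(\kappa+\eta+\ell)$$
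for a constant $K'>0$. By (10), the function $U=\|\bar x\|+(2K'/k)r$ satisfies $\dot U\le-U+C(\kappa+\eta)$. Finally, $U(0)\le C$ and $\|x_i\|\le\|\bar x\|+\sqrt N\,r\le CU$. Integrating the differential inequality completes the proof. $\square$

**Remark 2** A common initial state satisfies the hypothesis on $x(0)$ for every noise level. The choice $\varepsilon(t)=\varepsilon_0e^{-t^2}$ with $0<\varepsilon_0\le c_1$ is also admissible. Thus the limit is not an effect of persistent noise.

### Continuous-time approach on symmetric constraint sets

**Definition 3** A unit vector $\nu$ is a root of $\Omega$ if the reflection in some hyperplane perpendicular to $\nu$ preserves $\Omega$. The set $\Omega$ is mirror symmetric if every difference of two of its points is a linear combination of roots.

Boxes, ellipsoids, $\ell_p$ balls with $p\ge1$, the probability simplex and their products are mirror symmetric. Each such hyperplane contains the Steiner point. For a unit vector $\nu$, consider the condition
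$$\langle\nu,x_i-x_j\rangle\ge0\quad\text{for all }j\in\mathcal N_i.\tag{11}$$

**Lemma 5** If $\nu$ is a root and (11) holds, then $\langle\nu,Y_i(x,0)\rangle\le0$.

**Proof** Let $z_j=\delta_{ij}+w_{ij}$. Condition on the components of all $z_j$ perpendicular to $\nu$ and on all the numbers $|\langle\nu,z_j\rangle|$. Then $S_i=S^\perp+\sum_j\chi_jt_j\nu$, where $S^\perp$ and $t_j\ge0$ are fixed. The signs $\chi_j$ are independent, and (11) implies $\mathbb P(\chi_j=1)\ge1/2$.

Since $P_\Omega$ is monotone, $\langle\nu,P_\Omega(-\sigma^2S_i)\rangle$ is nonincreasing in each $\chi_j$. Its mean is therefore at most its mean for fair signs. The latter is zero, because reversing all the signs reflects $S_i$, and $P_\Omega$ commutes with this reflection. $\square$

**Theorem 2** Under Assumptions 1 and 2, let $\Omega$ be mirror symmetric and let $\varepsilon>0$ be constant. Put $\Theta=(1+2R/\varepsilon)^{(n-1)\max_id_i}$. Then every $\eta$-solution, from any initial state in $\Omega^N$, satisfies
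$$\max_i\|x_i(t)-\operatorname{St}(\Omega)\|\le C(e^{-t}+\Theta\kappa+\eta).$$
If $\Theta\kappa+\eta\le c\min\{1,\varepsilon\}$ for a suitable $c>0$, the upper limit as $t\to\infty$ is at most $C(\kappa+\eta)$.

**Proof** For a root $\nu$, let $H_\nu=\max_i\langle\nu,x_i\rangle$. For almost every $t$, we have $\dot H_\nu=\langle\nu,\dot x_i\rangle$ for a maximizing agent $i$, and this agent satisfies (11). Lemma 5 gives
$$\dot H_\nu\le-H_\nu+\|y_i-Y_i(x,0)\|+\eta.\tag{12}$$
By Lemma 3, the middle term is at most $C\Theta\kappa$. Hence $H_\nu(t)\le Re^{-t}+C\Theta\kappa+\eta$. Applying this to $\pm\nu$ for finitely many roots whose span contains $\Omega$ proves the first estimate.

Under the additional hypothesis, $r(x(t))\le c_0\varepsilon$ for large $t$, and Theorem 1 applies from then on. $\square$

For a ball, every direction is a root, and averaging (12) over directions removes the dependence on $\varepsilon$. The resulting Lyapunov function is a mean width, an idea familiar from the study of steepest descent curves [11].

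**Theorem 3** Under Assumptions 1 and 2, let $\Omega$ be a ball of radius $R$. For every positive noise level $\varepsilon(\cdot)$ and every initial state in $\Omega^N$, each $\eta$-solution satisfies
$$\max_i\|x_i(t)-\operatorname{St}(\Omega)\|\le C_n\big(Re^{-t}+R|\mathcal E|\kappa+\eta\big).$$

**Proof** Let $\omega_i$ be the probability that $\nu=\theta$ satisfies (11). We first show that, in every configuration,
$$\omega_i\,\mathbb P(\|S_i\|\le\tau)\le C_nd_i\tau\qquad(\tau>0).\tag{13}$$
If some $\delta_{ij}$ vanishes, the corresponding summand of $S_i$ is uniform, and (13) follows from (2).

Otherwise, put $u_j=u(\delta_{ij}+w_{ij})$, $\bar u_j=u(\delta_{ij})$ and $\bar S=\sum_j\bar u_j$. Fix one neighbor $j_0$. Condition (11) implies $0\le\langle\nu,\bar u_{j_0}\rangle\le\|\bar S\|$, so $\omega_i\le C_n\|\bar S\|$ by (2). On the event $\|S_i\|\le\tau$, we have $\|\bar S\|\le\tau+\sum_j\|u_j-\bar u_j\|$. Therefore
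$$\omega_i\,\mathbb P(\|S_i\|\le\tau)\le C_n\tau+C_n\sum_j\mathbb E\big[\|u_j-\bar u_j\|\,\mathbf 1_{\{\|S_i\|\le\tau\}}\big].$$
Given the other summands, the event confines $u_j$ to a ball of radius $\tau$. By Lemma 2, the $j$th expectation is at most
$$C_n\sup_v\ \mathbb E\big[\|\theta-\bar u_j\|^{2-n}\,\mathbf 1_{\{\|\theta-v\|\le\tau\}}\big].$$
The part with $\|\theta-\bar u_j\|\le\tau$ is at most $C_n\tau$, by polar coordinates on the sphere. The remaining part is at most $C_n\tau^{2-n}\tau^{n-1}$, by (2). This proves (13).

For the ball, $P_\Omega(z)=Rz/\max\{R,\|z\|\}$, so
$$\|P_\Omega(z)-P_\Omega(z')\|\le2R\min\{1,\|z-z'\|/\|z'\|\}.$$
Take $z'=-\sigma^2S_i$ and $z=a+z'$ with $a\in\mathcal A$. Then (7) and (13) give
$$\omega_i\|y_i-Y_i(x,0)\|\le2R\,\omega_i\,\mathbb E\min\{1,\rho/\|S_i\|\}\le C_nRd_i\kappa.$$

Let $H_\nu^+=\max\{H_\nu,0\}$. Its derivative vanishes almost everywhere on the set of times where $H_\nu^+=0$. Together with (12), this yields
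$$\dot H_\nu^+\le-H_\nu^++\eta+\sum_{i:\ (11)\text{ holds}}\|y_i-Y_i(x,0)\|\quad\text{a.e.}$$
By Fubini's theorem, $W=\mathbb EH_\theta^+$ satisfies $\dot W\le-W+\eta+C_nR|\mathcal E|\kappa$. Since $W(0)\le R$ and $\|x_i\|\le C_nW$, the theorem follows. $\square$

### Other equilibria in the absence of symmetry

The next theorem shows that Theorems 2 and 3 do not extend to all convex sets, and that $c_0$ in Theorem 1 cannot be replaced by an arbitrary constant.

**Theorem 4** Let $n$ be sufficiently large, and take $f_i\equiv0$ and $g_i(y)=\|y\|^2-4$. Arbitrarily close to the unit ball in Hausdorff distance, there is a convex body $\Omega$ with the following property. There are a connected $6$-regular graph and constants $q_0,\varepsilon_0,\sigma_0,C>0$ such that, for every constant $\varepsilon\in(0,\varepsilon_0]$ and every $\sigma\ge\sigma_0$, the system (5) has an equilibrium $x\in\Omega^N$ with
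$$r(x)\le C\varepsilon\qquad\text{and}\qquad\min_i\|x_i-\operatorname{St}(\Omega)\|\ge q_0.$$

**Proof** *Step 1: second-order response.* Let $w_1,\dots,w_6$ be independent standard Gaussians, and put $u_j=u(w_j)$, $S=\sum_ju_j$ and $\theta=-u(S)$. By orthogonal invariance and exchangeability, there are constants such that
$$\mathbb E[w_jw_k^T\mid\theta]=\begin{cases}\alpha'I+\chi'\theta\theta^T,&j=k,\\ \alpha''I+\chi''\theta\theta^T,&j\ne k.\end{cases}$$
Put $\chi=\chi'-\chi''$. If $\sum_jv_j=0$, then
$$\mathbb E\Big[\Big(\sum_j\langle v_j,w_j\rangle\Big)^2\,\Big|\,\theta\Big]=\text{const}+\chi\sum_j\langle v_j,\theta\rangle^2.\tag{14}$$

We claim that $\chi\ne0$ for large $n$. Taking traces gives $n(\alpha'-\alpha'')+\chi=n$. Hence
$$J:=\tfrac12\mathbb E\langle\theta,w_1-w_2\rangle^2=1+(1-1/n)\chi.$$
On the other hand, since the lengths $\|w_j\|$ are independent of the directions,
$$J=\tfrac n2\,\mathbb E\langle\theta,u_1-u_2\rangle^2+\operatorname{Var}(\|w\|)\,q,\qquad q=\mathbb E[\langle\theta,u_1\rangle\langle\theta,u_2\rangle].$$
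Here $\operatorname{Var}(\|w\|)\le1$. Also $36q\le\mathbb E\langle\theta,S\rangle^2=6$, because $q\le\mathbb E\langle\theta,u_1\rangle^2$.

Moreover, $\langle S,u_1-u_2\rangle=\sum_{k\ge3}\langle u_k,u_1-u_2\rangle$ has second moment $8/n$. The variable $\|S\|^2-6=\sum_{j\ne k}\langle u_j,u_k\rangle$ has fourth moment $O(n^{-2})$, so $\mathbb P(\|S\|^2<5)=O(n^{-2})$. Splitting according to this event gives
$$J\le\tfrac45+\tfrac16+O(n^{-1})<1$$
for large $n$. Fix such an $n\ge7$.

*Step 2: the body.* Write points of $\mathbb R^n$ as $Z=(z,z_0,z')\in\mathbb C^3\times\mathbb R\times\mathbb R^{n-7}$, and define
$$Q(Z)=\operatorname{Re}(z_1z_2z_3)+z_0\big(\|z\|^2-2z_0^2\big),\qquad s(Z)=\|Z\|+\beta\,\frac{Q(Z)}{\|Z\|^2}.$$
For small $|\beta|$, the Hessian of $s$ is positive definite on the tangent spaces of the unit sphere. So $s$ is the support function of a convex body $\Omega$ close to the unit ball. Choose $\beta$ with $\beta\chi>0$ and so small that $\Omega$ lies between the centered balls of radii $3/4$ and $3/2$.

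On the sphere, $\nabla s=\theta+\beta(\nabla Q-2Q\theta)$. The cubic $Q$ is harmonic, so $\operatorname{St}(\Omega)=0$. The second term of $\nabla s$ is even, so $M=n^{-1}\mathbb E\|w\|\,I$.

For a harmonic homogeneous polynomial $F$ of degree $k$, Gaussian integration by parts gives
$$\mathbb E\Big[F(\theta)\prod_{l=1}^k\langle v_l,\theta\rangle\Big]=\frac{\partial_{v_1}\cdots\partial_{v_k}F}{n(n+2)\cdots(n+2k-2)}.$$
Applying this to $Q$ and to its partial derivatives, we obtain
$$\mathbb E\big[\nabla s(\theta)\langle v,\theta\rangle^2\big]=\frac{2\beta}{n(n+4)}\nabla Q(v).\tag{15}$$

*Step 3: the graph and the configuration.* For $m\ge3$, let $\varphi=2\pi/m$. The vertices are the elements of the group
$$\Gamma=\{\zeta\in\mathbb C^3:\ \zeta_1^m=\zeta_2^m=\zeta_3^m=\zeta_1\zeta_2\zeta_3=1\}$$
under componentwise multiplication. The neighbors of $\zeta$ are $\zeta\gamma_j$, where $\gamma_1,\dots,\gamma_6$ are the permutations of $(e^{\mathrm i\varphi},e^{-\mathrm i\varphi},1)$. This graph is connected and $6$-regular. For real $A$ and $p$, set
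$$x_\zeta=(\varepsilon A\zeta,\,p,\,0).$$
Multiplication by $\Gamma$, permutations of $z_1,z_2,z_3$, complex conjugation and orthogonal maps of $z'$ preserve $\Omega$, the graph and the configuration. Hence it suffices to solve the equilibrium equation at the vertex $\mathbf 1=(1,1,1)$. By the same symmetries,
$$\bar Y_{\mathbf 1}(x)=\big(y(A)\mathbf 1,\,q(A),\,0\big),\qquad Y_{\mathbf 1}(x,x_{\mathbf 1})=\big(y_\sigma\mathbf 1,\,q_\sigma,\,0\big)$$
with real coefficients. The functions $y(A)$ and $q(A)$ do not depend on $p$, $\varepsilon$ or $\sigma$.

At this vertex, the scaled differences are
$$\delta_j=A(\mathbf 1-\gamma_j)=-A\varphi v_j+O(\varphi^2),$$
where $v_j$ runs through the permutations of $(\mathrm i,-\mathrm i,0)$. Direct computation gives
$$\sum_j\delta_j=4A(1-\cos\varphi)\mathbf 1,\qquad\sum_jv_j=0,\qquad\sum_j\nabla Q(v_j)=(2\cdot\mathbf 1,\,12,\,0).$$
In (8), expand $e^{X-\Delta/2}=1+X+\frac12(X^2-\Delta)$ with an $L^2$ error $O(\Delta^{3/2})$. The linear term was computed in Lemma 4, and the quadratic term is given by (14) and (15). Uniformly for bounded $A$,
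$$y(A)=\varphi^2(K'A^2-KA)+O(\varphi^3),\qquad q(A)=6K'A^2\varphi^2+O(\varphi^3),$$
where
$$K=\frac{\mathbb E\|S\|\,\mathbb E\|w\|}{3n}>0,\qquad K'=\frac{2\beta\chi}{n(n+4)}>0.$$

*Step 4: the equilibrium.* Let $A_0=K/K'$. Fix $m$ so large that $y(A_0/2)<0<y(2A_0)$ and $0<q<1/4$ on $[A_0/2,2A_0]$. Let $q_0$ be half the minimum of $q$ on this interval, and consider the continuous map
$$(A,p)\mapsto(y_\sigma-\varepsilon A,\ q_\sigma-p)\quad\text{on }[A_0/2,2A_0]\times[q_0,1/2].$$
For small $\varepsilon$, these configurations lie in $\Omega^N$, where $f_i$ and $D_i$ have zero subgradients. The vectors $\delta_j$ are bounded independently of $\varepsilon$, so Lemma 3 gives $|y_\sigma-y|+|q_\sigma-q|\le C\kappa$.

Thus, for small $\varepsilon$ and large $\sigma$, the first component has opposite signs on the two sides where $A$ is extreme. The second has opposite signs on the two sides where $p$ is extreme. The Poincaré–Miranda theorem provides a zero of the map. This zero is an equilibrium of (5) with $\|x_\zeta\|\ge p\ge q_0$ and $r(x)\le C\varepsilon$. $\square$

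### Discrete-time approach

Let $\varepsilon>0$ be constant and $x^0\in\Omega^N$. Sampling the noisy version of (4) gives
$$x_i^{k+1}=(1-\alpha_k)x_i^k+\alpha_kP_\Omega(a_i^k-\sigma^2S_i^k),\qquad a_i^k\in x_i^k-\partial f_i(x_i^k)-\sigma\partial D_i(x_i^k).\tag{16}$$
Here $a_i^k$ is determined by the past, and $S_i^k$ is formed at $x^k$ with errors independent of the past. The steps are deterministic and satisfy
$$0<\alpha_k<1,\qquad\sum_k\alpha_k=\infty,\qquad\Sigma:=\sum_k\alpha_k^2<\infty.$$
Both the Euler scheme and a sample-and-hold implementation have this form.

**Theorem 5** Under Assumptions 1 and 2, let $e_\infty=\limsup_k\max_i\|x_i^k-\operatorname{St}(\Omega)\|$ for the iteration (16).

1. If $\kappa\le c_1/2$ and $r(x^0)\le c_0\varepsilon$, then $\mathbb P(e_\infty\le C\kappa)\ge1-C\Sigma/\varepsilon^2$.
2. If $\Omega$ is mirror symmetric, then $e_\infty\le C\Theta\kappa$ almost surely, for every $x^0$.
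3. If $\Omega$ is a ball, then $e_\infty\le C_nR|\mathcal E|\kappa$ almost surely, for every $x^0$ and every $\varepsilon>0$.

**Proof** We use the interpolation method of stochastic approximation [2]. Put $t_0=0$ and $t_{k+1}=t_k-\log(1-\alpha_k)$, so that $t_k\to\infty$. Define $\tilde x(t)\in\Omega^N$ by $\tilde x(0)=x^0$ and
$$\dot{\tilde x}_i=-\tilde x_i+Y_i(x^k,a_i^k)\quad\text{on }(t_k,t_{k+1}).$$
Then $m^k=x^k-\tilde x(t_k)$ satisfies $m^{k+1}=(1-\alpha_k)m^k+\alpha_k\xi^k$, where
$$\xi_i^k=P_\Omega(a_i^k-\sigma^2S_i^k)-Y_i(x^k,a_i^k)$$
are bounded martingale differences.

The martingale $Z_k=\sum_{l<k}\alpha_l\xi^l$ converges almost surely, and Doob's inequality gives $\mathbb E\sup_k\|Z_k\|^2\le C\Sigma$. Moreover,
$$Z_{k+1}-m^{k+1}=(1-\alpha_k)(Z_k-m^k)+\alpha_kZ_k.$$
So $Z_k-m^k$ is a running average of the $Z_l$ and has the same limit. Hence $m^k\to0$ almost surely, and $\sup_k\|m^k\|\le2\sup_k\|Z_k\|$.

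Differentiating the Gaussian density shows that $Y_i(\cdot,a)$ is Lipschitz with constant $C/\varepsilon$. Also $\|\tilde x_i(t)-x_i^k\|\le\|m^k\|+2R\alpha_k$ on $[t_k,t_{k+1}]$. Consequently, from time $t_l$ onward, $\tilde x$ is an $\eta_l$-solution with
$$\eta_l=C\varepsilon^{-1}\sup_{k\ge l}\big(\|m^k\|+\alpha_k\big),$$
and $\eta_l\to0$ almost surely. Applying Theorems 2 and 3 from time $t_l$ and letting $l\to\infty$ proves assertions 2 and 3.

Finally, $\mathbb E\eta_0^2\le C\Sigma/\varepsilon^2$, so $\eta_0\le c_1/2$ with the probability stated in assertion 1. On this event, Theorem 1 gives $r(\tilde x(t))\le c_0\varepsilon$ for all $t$. It can therefore be applied again from each time $t_l$, and assertion 1 follows. $\square$

## Examples and applications

**Example 1** Let $\Omega$ be the triangle with vertices $(0,0)$, $(1,0)$ and $(0,1)$. On any connected graph, take $f_i(y)=y_1+y_2$ and $g_i(y)=\|y\|^2-1/16$. The unique optimal solution is the origin. The exterior angles are $\pi/2$, $3\pi/4$ and $3\pi/4$, so $\operatorname{St}(\Omega)=(3/8,3/8)$.

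Start all agents at the optimal solution. By Theorem 1, for large $\sigma$ and every constant $\varepsilon>0$, the solutions of (5) leave the origin and end within $O(\sigma^{-1}\log\sigma)$ of $(3/8,3/8)$. This point is not even feasible.

**Example 2** In [10, Example 1], twenty agents on a cycle minimize $\sum_i|iy_1-y_2|$ under inequality constraints and the set constraint $\|y\|\le1$. The optimal solution is the origin, which is also the Steiner point of the disk. This test problem therefore cannot distinguish the two limits. If the costs are changed so that the optimum moves elsewhere, Theorem 5 shows that, for large $\sigma$ and any $\varepsilon>0$, the iteration (16) still ends near the origin almost surely.

**Remark 3** The effect comes from saturation of the projection, and a small inner gain avoids it. Let $G$ be the measured subgradient of $h$, with $\|G\|\le\Lambda$, and replace $P_{\Omega^N}(x-G)$ by $P_{\Omega^N}(x-\vartheta G)$ with $\vartheta>0$. For $v=P_{\Omega^N}(x-\vartheta G)-x$ and any $x^*\in\Omega^N$, the usual projection inequality gives
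$$\langle v,x-x^*\rangle\le-\vartheta\langle G,x-x^*\rangle+\vartheta^2\Lambda^2/4.$$
For constant $\varepsilon$, the mean of $G$ is a subgradient of a convex function lying between $h$ and $h+\sigma^2|\mathcal E|\sqrt n\,\varepsilon$. Hence the time averages of the modified averaged dynamics have asymptotic optimality gap for $h$ at most $\vartheta\Lambda^2/4+\sigma^2|\mathcal E|\sqrt n\,\varepsilon$.

The discrete-time approach of [10] places its diminishing step inside the projection, and the event-triggered approach of [10] uses a smooth penalty. Our theorems do not concern either of them.

## Conclusion

In this paper, we determined the large-penalty behavior of a projection neurodynamic approach whose relative states carry isotropic Gaussian errors. The Steiner point of the constraint set takes the place of the optimal solution. This holds for every compact convex set when the agents start close together relative to the noise level, and from every initial state when the set is mirror symmetric. For general sets, other equilibria can exist.

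Three questions remain open. We do not know whether the first estimate of Theorem 2 holds uniformly in the noise level for boxes, whether equilibria like those of Theorem 4 can be stable, or whether they occur in low dimension.
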